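# Linear Growth Models with Returns Unbounded from Below: What the Bellman Algorithm Can Compute

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal growth with a convex polyhedral technology, a concave piecewise linear net consumption, and a utility which is logarithmic or a negative power. Value iteration is known to converge in these models. We ask whether one can tell when to stop it.

At every stock in the relative interior of the set where the value function is finite, we construct ε-optimal paths which have a closed form from some date on. For rational data, this gives a single algorithm which stops, with a guaranteed error, at every such stock with algebraic coordinates. No productivity, free disposal or controllability assumption is made.

The interiority condition cannot be removed. For any rational discount factor below one, every nonnegative, concave, upper semicomputable function on a cube is an affine section of the value function, measured in consumption units, of some rational model. In particular, the value at a rational stock can be finite and uncomputable.

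## 1 Introduction

With a logarithmic or a negative power utility, the return function of a growth model takes the value $-\infty$, and the usual contraction argument is lost. Le Van and Morhaim (2002) showed that much survives without it. Optimal paths exist, the value function $V$ solves the Bellman equation, and the iterates $T^N0$ of the Bellman operator converge to $V$. They propose this iteration as an algorithm for finding $V$.

A contraction, however, also tells us when to stop, and convergence alone does not. Up to an explicit remainder, the iterates bound $V$ from above. A lower bound requires an infinite path which avoids $-\infty$, and a path which does well for $N$ periods may be bound to collapse later. The discontinuity example of Le Van and Morhaim, in which a small shortfall doubles at each date, is of this kind.

The known error bounds exclude this difficulty by assumption. Ma, Stachurski and Toda (2022) require a lower bound on the best return available after any action. Granzotto et al. (2026) require stabilizability and detectability. The convergence theorem of Kamihigashi (2014) starts from a suitable lower function, which has to be supplied. To our knowledge, the question was open even for the linear technologies of von Neumann.

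This paper settles it for convex polyhedral technologies. Let $D=\{x: V(x)>-\infty\}$. We prove two results.

* **In the relative interior of $D$, there is a stopping rule** (Theorem 2). One algorithm works for all rational models and all algebraic stocks in that set. The economy may be reducible or unproductive, it may face a subsistence requirement, and the discount factor may be critical.
* **On the relative boundary of $D$, there need not be one** (Theorem 3). For a discount factor below one, every nonnegative concave function on a cube which can be effectively approximated from above is a section of some value function, measured in consumption units.

The main work is Theorem 1. It states that every nonnegative, exponentially bounded solution of a linear difference system with constant coefficients can be approximated by closed-form solutions whose nonnegativity has a finite proof. It also implies that the maximal controlled invariant set of any rational linear system with polytopic constraints can be computed to any precision.

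Section 2 describes the model. Section 3 proves the approximation theorem, and section 4 derives the stopping rule. Section 5 treats the boundary. Section 6 contains examples and applications.

## 2 The Model

We consider the problem

$$\left\{\begin{array}{l}\text{Maximize } \sum_{t=0}^{\infty}\beta^tF(x_t,x_{t+1})\\[2pt] \text{s.t. } x_{t+1}\in\Gamma(x_t),\quad x_0\in\mathbb R^n_+\text{ given,}\end{array}\right.$$

under three assumptions.

**(L1)** The graph of $\Gamma$ is a closed convex polyhedron in $\mathbb R^n_+\times\mathbb R^n_+$. Each $\Gamma(x)$ is nonempty and bounded, and $0\in\Gamma(0)$.

**(L2)** $F(x,y)=u(\psi(x,y))$, where $\psi$ is the minimum of finitely many affine functions.

**(L3)** Either $u(c)=\ln c$ and $0<\beta<1$, or $u(c)=c^\theta/\theta$ with $\theta<0$ and $\beta>0$. In both cases $u(c)=-\infty$ for $c\le0$.

The model is *rational* if $\beta$, $\theta$ and the coefficients defining $\Gamma$ and $\psi$ are rational. We write $Tf(x)=\max\{F(x,y)+\beta f(y): y\in\Gamma(x)\}$, and $\operatorname{ri}D$ for the relative interior of $D$.

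**Lemma 1** *Assume (L1)–(L3).*

*(i) Feasible paths grow at most exponentially. Optimal paths exist, $V$ is concave, $V<+\infty$, and $T^N0\to V$ pointwise.*

*(ii) For each bounded set of initial stocks there are numbers $\tau_N\downarrow0$ such that, on this set and for $N'\ge N$,*
$$V-\tau_{N'}\le T^{N'}0\le T^N0+\tau_N .$$

*(iii) In a rational model, $\tau_N$ can be computed from a bound on the set. The maximum of $\exp T^N0$ on a polytope with algebraic vertices can also be computed.*

**Proof:** A correspondence with a convex polyhedral graph is Lipschitz on its domain (Walkup and Wets, 1969). Hence $\|y\|\le\gamma(1+\|x\|)$ on the graph, for some $\gamma$ which linear programming provides.

In the logarithmic case this gives $F^+(x_t,x_{t+1})\le A+Bt$ with explicit $A,B$, and we take $\tau_N=\sum_{t\ge N}\beta^t(A+Bt)$. In the other case $F\le0$, and we take $\tau_N=0$. This proves (ii).

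It also shows that (H1), (H2), (H4), (H5) and (H6) of Le Van and Morhaim hold. Their Theorems 1 and 4 give existence and convergence. Concavity follows from that of $F$. In (iii), one maximizes a computable continuous function on an explicit polytope.

Q.E.D.

**Comments on the assumptions**

**(L1)** covers von Neumann technologies, multisector AK models, irreversible investment and fixed factors. Free disposal is not required.

**(L2)** allows $\psi$ to be negative. For instance, $\psi$ may be consumption net of subsistence. The set $D$ is then an unknown of the problem.

**(L3)** contains the two cases, unbounded from below, of Alvarez and Stokey (1998). We assume neither their growth condition nor the conditions (H3) and (H9)–(H11) of Le Van and Morhaim.

## 3 Approximation of Feasible Paths

After adding slack variables, a feasible path becomes a nonnegative solution of a linear difference system. This section deals with such systems.

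Sequences are indexed by $t\in\mathbb N$, and $(\sigma y)_t=y_{t+1}$. Given a real polynomial matrix $Q(z)$ with $m$ columns, a *solution* is a sequence $y=(y^1,\dots,y^m)$ with $Q(\sigma)y=0$. It is real unless stated otherwise. We put
$$\|y\|_r=\sup_t|y_t|r^{-t},\qquad \rho(y)=\limsup_t|y_t|^{1/t},\qquad \hat y(z)=\sum_ty_tz^{-t-1}.$$
For a polynomial $q$, the transform of $q(\sigma)y$ differs from $q(z)\hat y(z)$ by a polynomial, which depends linearly on the first $\deg q$ terms of $y$.

A sequence is *recurrent* if $q(\sigma)y=0$ for some polynomial $q\ne0$. Equivalently, it is eventually a finite sum of terms $\gamma t^k\mu^t$. We write $\operatorname{ord}_\omega$ for the order of vanishing of a rational function at $\omega$; it is negative at a pole. The letter $C$ denotes various constants.

The equation $(\sigma-\mu)w=y$ has a *forward* solution and, when the series converges, a *tail* solution:
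$$w_t=\sum_{i<t}\mu^{t-1-i}y_i,\qquad\qquad w_t=-\sum_{i\ge t}\mu^{t-1-i}y_i .$$

### 3.1 Two lemmas

The first lemma is the elimination theorem of linear systems theory (Polderman and Willems, 1998), with norms added.

**Lemma 2** *Let $J\subset\{1,\dots,m\}$. There is a polynomial matrix $Q_J$ such that $Q_J(\sigma)s^J=0$ for every solution $s$, and such that the following hold for all but finitely many $r>0$.*

*(i) There is a linear map $E$, bounded for $\|\cdot\|_r$, which extends each solution of $Q_J$ of finite norm to a solution of $Q$. It maps recurrent sequences to recurrent sequences.*

*(ii) Let $s$ be a solution with $\rho(s)<r$, and let $\varepsilon>0$. Every recurrent solution of $Q_J$ close enough to $s^J$ in $\|\cdot\|_r$ extends to a recurrent solution $y$ of $Q$ with $\|y-s\|_r<\varepsilon$.*

**Proof:** Write the system as $Q'(\sigma)y^J+Q''(\sigma)y^{J^c}=0$. Take unimodular $U,W$ such that $UQ''W$ is diagonal, with nonzero entries $d_1,\dots,d_k$. With $y^{J^c}=W(\sigma)\xi$, the system reads
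$$d_i(\sigma)\xi^i=-\big((UQ')(\sigma)y^J\big)^i\quad(i\le k),\qquad \big((UQ')(\sigma)y^J\big)^i=0\quad(i>k).$$
The second group of equations defines $Q_J$.

Let $r$ differ from the moduli of the roots of the $d_i$. Invert each factor $\sigma-\mu$ by the forward solution if $|\mu|<r$, and by the tail solution if $|\mu|>r$. Take real parts, and set $\xi^i=0$ for $i>k$. This defines $E$. If $y^J$ is recurrent, then so is $\xi^i$, $i\le k$, in every extension.

For (ii), start from $s+E(y^J-s^J)$. Its coordinates $\xi^i$, $i>k$, are those of $s$, and they are unconstrained. Replace them by zero after a late date.

Q.E.D.

We call these values of $r$ *admissible*. The second lemma is in the spirit of the Pringsheim–Landau theorem on series with nonnegative coefficients.

**Lemma 3** *Let $s^j$ be finitely many nonnegative summable sequences. Let $f_j$ be rational functions which are positive just to the left of $1$, and put $\kappa_j=\operatorname{ord}_1f_j$.*

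*(i) Suppose that $\sum_jf_j\hat s^j$ equals a rational function plus $O((z-1)^k)$ as $z\downarrow1$, where $k$ is an integer. Then $\sum_tt^{k-\kappa_j}s^j_t<\infty$ whenever $\kappa_j\le k$.*

*(ii) If the $f_j$ are polynomials and $\sum_jf_j(\sigma)s^j=0$, then $\rho(s^j)<1$ for all $j$.*

**Proof:** (i) Put $\delta=1-z$ and $f_j=\delta^{\kappa_j}g_j$, so that $g_j(1)>0$. Let $m_{j,l}=\sum_t\binom{t+l}{l}s^j_t\in[0,\infty]$. If $m_{j,i}<\infty$ for $i<l$, Taylor's formula for $z^{-t-1}$ gives, for $z>1$,
$$\hat s^j(z)=\sum_{i<l}m_{j,i}\delta^i+\delta^lW_{j,l}(z),\qquad W_{j,l}\ge0,\qquad \lim_{z\downarrow1}W_{j,l}=m_{j,l}.$$
Moreover $\delta W_{j,l}\to0$. This follows from summability if $l=0$, and from $\delta W_{j,l}=W_{j,l-1}-m_{j,l-1}$ otherwise.

We show by induction on $d\le k$ that $m_{j,l}<\infty$ when $\kappa_j+l\le d$. This is vacuous for $d<\min\kappa_j$. Assume it for $d-1$. Dividing the hypothesis by $\delta^d$ gives
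$$\sum_{\kappa_j\le d}g_jW_{j,d-\kappa_j}=R+O(1),$$
with $R$ rational. The left side is $o(1/|\delta|)$, so $R$ has no pole at $1$. The left side is therefore bounded. Its terms are nonnegative near $1$, so each $m_{j,d-\kappa_j}$ is finite.

(ii) Here $\sum_jf_j\hat s^j$ is a polynomial. Its coefficients are bounded by $C\sum_{t<L}|s_t|$, where $L$ exceeds the degrees of the $f_j$. By (i), all the $m_{j,l}$ are finite.

Comparing coefficients of $\delta^d$ expresses $\sum_{\kappa_j\le d}g_j(1)m_{j,d-\kappa_j}$ linearly in terms of this polynomial and of the $m_{j,l}$ with $\kappa_j+l<d$. Induction up to $d=\max\kappa_j$ gives $\sum_t|s_t|\le C\sum_{t<L}|s_t|$, where $C$ depends only on the $f_j$.

Apply this to the shifts of $s$. The tails $S_N=\sum_{t\ge N}|s_t|$ satisfy $S_N\le C(S_N-S_{N+L})$, so they decay geometrically.

Q.E.D.

### 3.2 Replacing the tail of a solution

Let $a$ be an integer. A scalar sequence $y$ *has order $a$* if
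$$\sum_{t\le N}|y_t|=O(N^{a+1})\quad\text{when }a\ge0,\qquad\qquad \sum_t(1+t)^{-a-1}|y_t|<\infty\quad\text{when }a<0 .$$
Fix a free ultrafilter on the integers $\nu\ge1$. For $y$ of order $a\ge0$ and $|\omega|=1$, the *amplitude* of $y$ at $\omega$ is the limit along this ultrafilter
$$A_a(y,\omega)=\lim_\nu\frac{\nu^{-a-1}}{a!}\sum_ty_t\,\omega^{-t}(1+1/\nu)^{-t}.$$
It vanishes if $y_t=o(t^a)$. If $y_t=P(t)\omega^t$ with $\deg P\le a$, it is the coefficient of $t^a$ in $P$.

Let $h^{[N]}_t=\min\{1,\max\{0,t/N-2\}\}$. This sequence rises from $0$ to $1$ between the dates $2N$ and $3N$. The next proposition joins a solution to a closed-form tail. Its point is that the error in each component is measured by the order of that component, however large the other components are.

**Proposition 1** *Let $s$ be a solution such that each $s^j$ has order $a_j$. There are a finite subset $\Omega_0$ of the unit circle and a recurrent solution $\ell$ with $\rho(\ell)<1$ such that the following holds for every finite subset $\Omega\supset\Omega_0$ of the circle.*

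*There is a sequence $p$ with $p^j=0$ if $a_j<0$, and*
$$p^j_t=\sum_{\omega\in\Omega}\big(A_{a_j}(s^j,\omega)\,t^{a_j}+\text{a polynomial of lower degree}\big)\,\omega^t\quad\text{if }a_j\ge0 .$$
*For every large $N$ there is a complex solution*
$$s^{[N]}=(1-h^{[N]})s+h^{[N]}(p+\ell)+e^{[N]},\tag{1}$$
*where $e^{[N]}$ vanishes outside $[N,3N]$. Uniformly in $t$, the $j$-th component of $e^{[N]}$ is $O(N^{a_j})$, and it is $o(N^{a_j})$ if $a_j<0$.*

**Proof:**

*Step 1: projections.* Let $\mathcal L$ be the kernel of $Q(z)$ over $\mathbb R(z)$. Take a polynomial matrix whose columns form a basis of $\mathcal L$, and let $P_I$ be its maximal minors, indexed by sets of rows. Call $I$ a *base* if $P_I\ne0$.

For a base $I$, let $G^I$ be the $m\times m$ matrix which sends a vector to the element of $\mathcal L$ having the same $I$-coordinates. Its nonzero entries are $G^I_{jj}=1$ for $j\in I$ and, by Cramer's rule, $G^I_{ij}=\pm P_{I\cup\{i\}\setminus\{j\}}/P_I$ for some $i\notin I$, $j\in I$. If $\mathcal L=0$, the only base is empty and $G^I=0$.

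Given $\omega$, $L>0$ and positive numbers $b_j$, choose the base which maximizes $L^{-\operatorname{ord}_\omega P_I}\prod_{j\in I}b_j^{-1}$. Then
$$L^{-\operatorname{ord}_\omega G^I_{ij}}\le b_i/b_j\quad\text{for every nonzero entry.}\tag{2}$$

We have $QG^I=0$. The matrix $\mathrm{Id}-G^I$ vanishes on $\mathcal L$, so it equals $\pi^IQ$ for a rational matrix $\pi^I$. Let $d_1d_2$ be a real common denominator of all the $\pi^I$, where $d_1$ has no root on the unit circle and $d_2$ has all its roots there.

If $\varphi$ is a polynomial multiple of $d_2$, then $\varphi d_1G^I$ is polynomial, and
$$(\varphi d_1)(\sigma)x=(\varphi d_1G^I)(\sigma)x\quad\text{for every solution }x.\tag{3}$$
Let $\Omega_0$ consist of $1$ and the roots of $d_2$.

*Step 2: the roots off the circle.* Solve $d_1(\sigma)x'=s$, using forward solutions for the roots inside the circle and tail solutions for the others, and take real parts. These operations have exponentially decaying kernels, so they preserve orders.

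The sequence $\zeta=Q(\sigma)x'$ is polynomially bounded and satisfies $d_1(\sigma)\zeta=0$. Hence it is recurrent, with $\rho(\zeta)<1$. Apply Lemma 2(i) to the system $Q(\sigma)x'-\zeta=0$ and to the coordinates $\zeta$. We obtain a recurrent $\ell'$ with $\rho(\ell')<1$ and $Q(\sigma)\ell'=\zeta$.

Then $x=x'-\ell'$ and $\ell=d_1(\sigma)\ell'$ are solutions, each $x^j$ has order $a_j$, and
$$s=d_1(\sigma)x+\ell .$$

*Step 3: filters.* Fix $\Omega$. Take an integer $K$ larger than $\deg d_2$, than all $|a_j|$, and than $|\operatorname{ord}_\omega G^I_{ij}|$ for all nonzero entries and all $\omega\in\Omega$. By Bézout's identity there are polynomials $\chi_\omega$, $\omega\in\Omega$, with sum $1$, such that $(z-\omega')^K$ divides $\chi_\omega$ for $\omega'\in\Omega\setminus\{\omega\}$. In particular $\chi_\omega(\omega)=1$.

Put $K'=2K+2$. For $L=1,2,4,\dots$ define
$$B_{\omega,L}(z)=\frac1L\sum_{k<L}(z/\omega)^k,\qquad \Phi_{\omega,L}=1-\big(1-B_{\omega,L}^{K'}\big)^{K'} .$$
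Then $\Phi_{\omega,1}=1$, the degree of $\Phi_{\omega,L}$ is $O(L)$, and $(z-\omega)^{K'}$ divides $1-\Phi_{\omega,L}$. On the unit circle, with $\xi=L|z-\omega|$,
$$|\Phi_{\omega,L}|\le C\min(1,\xi^{-K'}),\qquad |\Phi_{\omega,L}-\Phi_{\omega,2L}|\le C\min(\xi^{K'},\xi^{-K'}).$$

Let $H$ be a fixed rational function with no pole on the circle except possibly $\omega$. Let $\kappa=\operatorname{ord}_\omega H$ satisfy $|\kappa|\le2K$. The coefficients of a polynomial are bounded by its mean modulus on the circle. Therefore, whenever the products below are polynomials,
$$\text{the coefficients of }(\Phi_{\omega,L}-\Phi_{\omega,2L})H,\text{ and those of }\Phi_{\omega,L}H\text{ if }\kappa\ge0,\text{ are }O(L^{-1-\kappa}).\tag{4}$$

For large $N$, choose a power of two $L_N$ comparable to $N$, small enough that all the polynomials used below have degree at most $N$.

*Step 4: the slow part at each $\omega\in\Omega$.* Apply (2) with $L=2$, and with $b_j=2^{a_j}$ if $a_j\ge0$, $b_j=2^{a_j-1/2}$ if $a_j<0$. Orders of vanishing are integers, so the resulting matrix $G$ satisfies
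$$\operatorname{ord}_\omega G_{ij}\ge a_j-a_i,\quad\text{with strict inequality if }a_i<0\le a_j.\tag{5}$$
Put $R_\omega=(z-\omega)^K\chi_\omega d_1G$. This is a polynomial matrix.

Solve $(\sigma-\omega)^Kw=x$ component by component. If $a_j\ge0$, take $K$ forward solutions, which gives $w^j_t=O(t^{a_j+K})$.

If $a_j<0$, first take $|a_j|$ tail solutions. Each of them raises the order by one, and the last one tends to zero. Then take $K+a_j$ forward solutions. This gives $w^j_t=o(t^{a_j+K})$.

By (3), the sequence
$$p_\omega=(\chi_\omega d_1)(\sigma)x-R_\omega(\sigma)w\tag{6}$$
satisfies $(\sigma-\omega)^Kp_\omega=0$.

For each $j$ with $a_j\ge0$, now subtract from $w^j$ a multiple of $t^{a_j+K}\omega^t$, so that $A_{a_j+K}(w^j,\omega)=0$. Call the result $w_\omega$, and redefine $p_\omega$ by (6). By (5), this changes $p^i_\omega$ by $\omega^t$ times a polynomial of degree at most $a_i<K$. So we still have $(\sigma-\omega)^Kp_\omega=0$, and hence $\Phi_{\omega,L}(\sigma)p_\omega=p_\omega$ for all $L$.

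Write $S_\omega=\Phi_{\omega,L_N}R_\omega$, and let $S_{\omega,ij,k}$ be the coefficient of $z^k$ in its entry $(i,j)$. By (4) and (5), for $N\le t\le3N$,
$$\sum_{j,k}|S_{\omega,ij,k}|\,|w^j_{\omega,t+k}|=O(N^{a_i}),\quad\text{and this is }o(N^{a_i})\text{ if }a_i<0.\tag{7}$$

Apply $\Phi_{\omega,L_N}(\sigma)$ to (6), and evaluate at $t=N$. By (4) and (7), $p^i_{\omega,N}=O(N^{a_i})$. So $p^i_\omega=0$ if $a_i<0$. Otherwise $p^i_\omega$ is $\omega^t$ times a polynomial of degree at most $a_i$.

It remains to find the leading coefficient. At $z=\omega(1+1/\nu)$ we have $\hat w^j_\omega(z)=o(\nu^{a_j+K+1})$ along the ultrafilter, for every $j$. By (5), $R_{\omega,ij}(z)=O(\nu^{a_i-a_j-K})$. The last term of (6) therefore has zero amplitude. Since $\chi_\omega(\omega)=1$, the coefficient of $t^{a_i}\omega^t$ in $p^i_\omega$ is $A_{a_i}(s^i,\omega)$. We set $p=\sum_\omega p_\omega$.

*Step 5: the remaining frequencies.* Put
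$$b_j=N^{a_j-1}+\frac1N\sum_{N\le t\le4N}|x^j_t|.$$
This is $O(N^{a_j})$, and it is $o(N^{a_j})$ if $a_j<0$. For each $\omega$ and each power of two $L<L_N$, choose a base $I(\omega,L)$ satisfying (2) for these numbers. Define the polynomial matrix
$$\Pi=\sum_{\omega}\sum_{L<L_N}(\Phi_{\omega,L}-\Phi_{\omega,2L})\,\chi_\omega d_1G^{I(\omega,L)} .$$

The term indexed by $L$ has degree $O(L)$. By (2) and (4), the coefficients of its entry $(i,j)$ are at most $Cb_i/(Lb_j)$ in modulus. The constant is uniform because there are finitely many bases. Summing over the powers of two, we get
$$|\Pi_{ij,k}|\le\frac{C\,b_i}{(k+1)\,b_j}.\tag{8}$$
By (3), (6) and telescoping,
$$s=\ell+p+\Pi(\sigma)x+\sum_\omega S_\omega(\sigma)w_\omega.\tag{9}$$

*Step 6: the cut.* Write $h=h^{[N]}$ and define
$$s^{[N]}=s-\Pi(\sigma)(hx)-\sum_\omega S_\omega(\sigma)(hw_\omega).$$
This is a solution, because $Q\Pi=QS_\omega=0$. By (9) it has the form (1), with
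$$e^{[N],i}_t=\sum_{j,k}(h_t-h_{t+k})\Big(\Pi_{ij,k}\,x^j_{t+k}+\sum_\omega S_{\omega,ij,k}\,w^j_{\omega,t+k}\Big).$$
Since $0\le k\le N$, this vanishes outside $[N,3N]$. Since $|h_t-h_{t+k}|\le k/N$, inequality (8) bounds the first part by $Cb_i$. The second part is bounded by (7).

Q.E.D.

### 3.3 The approximation theorem

Pairs $(\lambda,a)$ are ordered lexicographically. Let $\lambda>0$ and $a\in\mathbb N$. A real sequence $y$ is *visibly positive of type $(\lambda,a)$* if, for all large $t$,
$$y_t=\sum_it^{l_i}|\varphi_i(t)|^2+\gamma t^a\lambda^t+\operatorname{Re}\sum_i\gamma_it^{k_i}\mu_i^t,\tag{10}$$
where:

* the sums are finite, $l_i,k_i\in\mathbb N$, and each $\varphi_i$ is a linear combination of complex exponentials;
* $(|\mu_i|,k_i)\le(\lambda,a)$ for all $i$;
* $\gamma$ exceeds the sum of the $|\gamma_i|$ for which equality holds.

Such sequences are recurrent. A positive combination of them is visibly positive, of the largest of their types.

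A nonnegative sequence $y$ *reaches* $(\lambda,k)$, where $\lambda>0$ and $k\in\mathbb N$, if
$$\sup_{N\ge1}N^{-k}\sum_{t\le N}\lambda^{-t}y_t=\infty .$$

**Theorem 1** *Let $s$ be a nonnegative solution with $\rho(s)<r<\infty$. There are nonnegative solutions $y$, arbitrarily close to $s$ in $\|\cdot\|_r$, such that for each $j$:*

*(i) either $y^j$ is visibly positive and strictly positive at every date, or both $y^j$ and $s^j$ are eventually zero;*

*(ii) if a pair $(\lambda_j,k_j)$ reached by $s^j$ has been prescribed, then $y^j$ has type at least $(\lambda_j,k_j)$.*

**Proof:** We use linear programming over the field $\mathbb R(z)$, ordered by the sign of a function just to the right, or just to the left, of a given point (Jeroslow, 1973). Duality holds over any ordered field. Finitely many inequalities which hold in this field also hold for all real $z$ close to the point, on the chosen side.

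We argue by induction on $m$. If $m=0$ or if $s$ is eventually zero, take $y=s$. Otherwise put $\rho=\rho(s)$.

**Case 1: $Q(\lambda)v=0$ for some $\lambda\in(\rho,r)$ and some $v\ge0$, $v\ne0$.**

Let $J=\{j:v^j=0\}$, and choose an admissible $r'\in(\rho,\lambda)$. Apply the induction hypothesis to $s^J$ and $r'$, and then Lemma 2(ii). For any $\varepsilon'>0$ we obtain a recurrent solution $y'$ with $\|y'-s\|_{r'}<\varepsilon'$ whose $J$-components are as required.

Take $y_t=y'_t+\varepsilon\lambda^tv$, with $\varepsilon'<\varepsilon\min_{j\notin J}v^j$. For $j\notin J$, the sequence $y^j$ is strictly positive and has type $(\lambda,0)$. This type is large enough, since $\lambda_j\le\rho$. Finally, $y\to s$ in $\|\cdot\|_r$ as $\varepsilon\to0$.

**Case 2: there is no such pair $(\lambda,v)$.**

*Step 1: $\rho>0$.* Suppose $\rho=0$. Gordan's alternative, to the right of $0$, gives a row $\pi$ such that all entries of $f=\pi Q$ are positive. After multiplying by a square, we may take $\pi$ polynomial.

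Put $w_t=\sum_js^j_{t+\operatorname{ord}_0f_j}$. From $f(\sigma)s=0$ we get $w_t\le C(w_{t+1}+\dots+w_{t+d})$ for some $d$. Hence, for all $L\ge1$,
$$\sum_tw_tL^t\le \frac{Cd}{L}\sum_tw_tL^t<\infty.$$
So $w=0$ and $s$ is eventually zero, which was excluded.

Replacing $s_t$ by $\rho^{-t}s_t$ and $Q(z)$ by $Q(\rho z)$, we now assume $\rho=1<r$.

*Step 2: the components which may fail to be summable.* The vector $B=Q\hat s$ is polynomial. To the right of $1$, consider the constraints $X\ge0$, $QX=B$.

They are feasible, since a Farkas certificate would contradict the feasibility of $\hat s(z)$. They have no nonzero recession direction, since we are not in Case 1. Maximize each coordinate and average the maximizers. By duality, we obtain a feasible rational vector $X$ with $\hat s(z)\le mX(z)$ for $z>1$ near $1$.

Let $J^+$ be the set of $j$ such that $X^j$ has a pole at $1$, and let $a_j+1$ be the order of this pole. Taking $z=1+1/N$ shows that $s^j$ has order $a_j$ for $j\in J^+$. The other components of $s$ are summable.

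The sequence $\operatorname{Res}_{z=1}z^tX(z)$ is a solution, because $QX$ is polynomial. It vanishes off $J^+$. For $j\in J^+$, its component is a polynomial of degree $a_j$ with positive leading coefficient. Let $v$ be a shift of this sequence which is strictly positive on $J^+$ at every date.

*Step 3: the summable components.* Now work to the left of $1$, with $\delta=1-z$. Consider the constraints
$$QY=0,\qquad |Y^j|\le\delta^{-a_j}\ \ (j\in J^+),\qquad 0\le Y^j\le\delta\ \ (j\notin J^+).$$
For $i\notin J^+$, let $M_i$ be the maximum of $Y^i$. Let $J^0$ be the set of those $i$ with $M_i=0$, and let $J^-$ be the set of the others. For $i\in J^-$ put $a_i=-\operatorname{ord}_1M_i\le-1$.

Fix $i\notin J^+$. Duality gives a rational row $\pi$ with $\pi Q=f-g$. Here $f\ge0$ vanishes on $J^+$, $f_i\ge1$, and
$$\sum_{j\in J^+}|g_j|\delta^{-a_j}+\sum_{j\notin J^+}|g_j|\delta\le M_i .$$

If $i\in J^-$, this inequality bounds $\operatorname{ord}_1g_j$ from below, and we obtain
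$$f\hat s=\pi B+g\hat s=\pi B+O\big((z-1)^{-a_i-1}\big)\quad\text{as }z\downarrow1 .$$
Since $\operatorname{ord}_1f_i\le0$, Lemma 3(i) shows that $s^i$ has order $a_i$.

If $i\in J^0$, then $g=0$. After clearing denominators, Lemma 3(ii) gives $\rho(s^i)<1$. Since $\rho(s)=1$, it follows that $|J^0|<m$.

*Step 4: reserves.* Let $Y$ be the average of the maximizers of Step 3, or $0$ if there are none. For large $N$, put $\lambda=1-1/N$ and
$$v^{[N]}_t=C_0v_t+\big(\operatorname{Res}_{z=\lambda}+\operatorname{Res}_{z=1}\big)\frac{z^tY(z)}{z-\lambda}.$$
This is a solution, since $QY=0$. Off $J^+$ its components are $Y^j(\lambda)\lambda^t$.

For $j\in J^+$, the pole of $Y^j$ at $1$ has order at most $a_j$. The two residues of $z^t(z-\lambda)^{-1}(z-1)^{-k}$ add up to a divided difference of $z^t$, which lies in $[0,\binom tk]$. The residue term is thus $O((1+t)^{a_j})$, uniformly in $N$, and its polynomial part has degree less than $a_j$.

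Taking $C_0$ large, we obtain the following, with constants independent of $N$:

* for $j\in J^+$, $v^{[N],j}_t$ is comparable to $(1+t)^{a_j}$, and its leading term $\gamma_jt^{a_j}$ does not depend on $N$;
* for $j\in J^-$, $v^{[N],j}_t$ is $(1-1/N)^t$ times a positive number comparable to $N^{a_j}$;
* for $j\in J^0$, $v^{[N],j}=0$.

In particular the norms $\|v^{[N]}\|_r$ are bounded.

*Step 5: an almost nonnegative tail.* Fix $\varepsilon>0$. Write $s^0=s^{J^0}$, choose an admissible $r'\in(\rho(s^0),1)$, and let $E$ be given by Lemma 2(i).

The solution $s-Es^0$ vanishes on $J^0$. Its other components have the orders $a_j$, and the same amplitudes $c_j(\omega)=A_{a_j}(s^j,\omega)$ as $s$. Apply Proposition 1 to it, after deleting the columns $J^0$ from $Q$. We obtain $\Omega_0$ and $\ell$.

For a finite subset $A$ of the circle, put $\kappa(\omega)=|A\cap\omega A|/|A|$. Taking for $A$ a large box in the abelian group generated by $\Omega_0$, we can ensure that
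$$\sum_{\omega\in\Omega_0}(1-\kappa(\omega))|c_j(\omega)|<\varepsilon\gamma_j/2\qquad(j\in J^+).\tag{11}$$

Use Proposition 1 with each of the sets $\Omega_0\cup\{\omega:\kappa(\omega)\ge i/|A|\}$, $i=1,\dots,|A|$. Average the results and take real parts. We obtain real solutions
$$s^{[N]}=(1-h^{[N]})(s-Es^0)+h^{[N]}(p+\ell)+e^{[N]},$$
which vanish on $J^0$ and satisfy the same error estimates. Now $p^j=0$ off $J^+$, and for $j\in J^+$
$$p^j_t=\frac{t^{a_j}}{|A|}\sum_{\alpha,\alpha'\in A}c_j(\alpha/\alpha')(\alpha/\alpha')^t+t^{a_j}\operatorname{Re}\sum_{\omega\in\Omega_0}(1-\kappa(\omega))c_j(\omega)\omega^t+\text{terms of lower degree}.\tag{12}$$

Since $s^j\ge0$, the definition of the amplitudes shows that the matrix $(c_j(\alpha/\alpha'))$ is positive semidefinite. The first term of (12) is therefore of the form $\sum_it^{a_j}|\varphi_i(t)|^2$.

*Step 6: spreading the error.* If $j\in J^-$, then $s^j$ is summable, so any prescribed $\lambda_j$ is less than $1$. Fix $N_0$ such that $1-1/N_0$ exceeds these $\lambda_j$, as well as $r'$ and $\rho(\ell)$. Put $\bar v=v^{[N_0]}$.

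Let $y^0$ be an approximation of $s^0$ in $\|\cdot\|_{r'}$, given by the induction hypothesis. Take $N_0<N_1<\dots<N_M$ with $N_{i+1}>3N_i$, and define the solution
$$y=Ey^0+\frac1M\sum_{i=1}^M\big(s^{[N_i]}+\varepsilon v^{[N_i]}\big)+4\varepsilon\bar v .$$
On $J^0$ it equals $y^0$. With $\bar h=M^{-1}\sum_ih^{[N_i]}$, we have
$$y=(1-\bar h)s+\bar h\,(p+\ell+Es^0)+E(y^0-s^0)+\frac1M\sum_i\big(e^{[N_i]}+\varepsilon v^{[N_i]}\big)+4\varepsilon\bar v.\tag{13}$$

The first term is nonnegative. On $J^+\cup J^-$, each of the next three terms can be made at least $-\varepsilon\bar v$.

* For the second term, this holds when $N_1$ is large, by (11), (12) and the choice of $N_0$.
* For the third term, it holds when $y^0$ is close to $s^0$.
* For the fourth term and $j\in J^+$, the errors have disjoint supports. Their average is thus at most $C\bar v^j/M$ in modulus, with $C$ independent of $M$ and of the $N_i$. It suffices to take $M$ large.
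* For the fourth term and $j\in J^-$, the error $e^{[N],j}$ is $o(N^{a_j})$, while $v^{[N],j}$ is comparable to $N^{a_j}$ on $[N,3N]$. The term is nonnegative when $N_1$ is large.

Hence $y^j\ge\varepsilon\bar v^j>0$ for $j\notin J^0$. Since $r>1$, equation (13) also gives $\|y-s\|_r\le C\varepsilon$ when $N_1$ is large and $y^0$ is close to $s^0$. This last constant does not depend on $\varepsilon$.

After the date $3N_M$, the sequence $y$ is the sum of $p+\ell+Ey^0$ and of the reserves. For $j\in J^-$ it is visibly positive of type $(1-1/N_M,0)$, which is large enough. For $j\in J^+$ it is visibly positive of type $(1,a_j)$, by (11) and (12). This is also large enough, because a sequence of order $a_j$ reaches only pairs which are at most $(1,a_j)$.

Q.E.D.

**Comparison with some other results**

The closest result is in the recent preprint [23]: a polyhedral relation which has an infinite path also has an exponential-polynomial one. Together with [24], it settles the termination problem for linear constraint loops over the reals. In that problem the initial state is free. Theorem 1 approximates any prescribed exponentially bounded path, and this is what optimization from a given stock requires.

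When there is no choice of action, nonnegativity of a solution is the positivity problem for linear recurrences. Neumann (2021) and Akshay et al. (2022) study robust versions of that problem. The study of positivity in polynomial modules through evaluation at positive reals appears in Einsiedler, Mouat and Tuncel (2003). The proof of Proposition 1 uses a Littlewood–Paley decomposition, and (12) uses Bochner–Fejér means.

## 4 A Stopping Rule for the Bellman Algorithm

Consider the conditions $x_{t+1}\in\Gamma(x_t)$ and $0\le c_t\le\psi(x_t,x_{t+1})$. Add a slack variable to each inequality. Multiply the constant terms by a further variable, the *unit*, which is required to be constant over time. We obtain a system $Q(\sigma)y=0$. Its nonnegative solutions with unit $1$ are exactly the sequences satisfying these conditions.

If $u$ is a negative power, put $\lambda_*=\beta^{1/|\theta|}$ and $k_*=\lfloor1/|\theta|\rfloor+1$.

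A *certified path* is a nonnegative solution with unit $1$ such that:

* each component is visibly positive or eventually zero;
* $c$ is strictly positive at every date and visibly positive, with type at least $(\lambda_*,k_*)$ in the power case.

Certified paths form a convex set. Their utility $\sum_t\beta^tu(c_t)$ is finite. In the power case this follows from $\beta\lambda_*^\theta=1$ and $k_*|\theta|>1$. Let $W(x)$ be the supremum of this utility over the certified paths starting from $x$.

**Proposition 2** *Assume (L1)–(L3). Then $W=V$ on $\operatorname{ri}D$.*

**Proof:** The function $W$ is concave, and $W\le V$. Let $x\in D$, and take an optimal path from $x$, with $c_t=\psi(x_t,x_{t+1})>0$.

In the power case, $c$ reaches $(\lambda_*,k_*)$. Indeed, $b_t=\lambda_*^{-t}c_t$ satisfies $\sum_tb_t^\theta<\infty$. Jensen's inequality gives
$$\sum_{N<t\le2N}b_t\ \ge\ N^{1+1/|\theta|}\Big(\sum_{N<t\le2N}b_t^\theta\Big)^{1/\theta}.$$
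The last factor tends to infinity, and $k_*\le1+1/|\theta|$.

Apply Theorem 1 and divide by the unit. We obtain certified paths $(x^\nu,c^\nu)$ which converge to the optimal path at each date. Fix one of them, $(\bar x,\bar c)$, with utility $\bar U$. For $0<\eta<1$ and every $N$,
$$W\big((1-\eta)x_0^\nu+\eta\bar x_0\big)\ge\sum_{t<N}\beta^tu\big((1-\eta)c^\nu_t+\eta\bar c_t\big)+\sum_{t\ge N}\beta^tu(\eta\bar c_t).$$
Let $\nu\to\infty$ and then $N\to\infty$. By concavity of $u$,
$$\liminf_\nu W\big((1-\eta)x_0^\nu+\eta\bar x_0\big)\ge(1-\eta)V(x)+\eta\bar U .$$

Letting $\eta\to0$ shows that the upper semicontinuous hull of $W$ is at least $V$. Hence $\{W>-\infty\}$ is a dense convex subset of $D$, and the two sets have the same relative interior. A proper concave function equals its hull on the relative interior of its domain (Rockafellar, 1970, Theorems 6.3 and 7.4).

Q.E.D.

**Theorem 2** *Assume (L1)–(L3).*

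*(i) For every $x\in\operatorname{ri}D$ and $\varepsilon>0$, there is an $\varepsilon$-optimal path from $x$ which, from some date on, is a finite sum of terms $\gamma t^k\mu^t$, with $\gamma\in\mathbb C^n$ and $\mu\in\mathbb C$.*

*(ii) There is an algorithm which takes a rational model, a stock $x$ with algebraic coordinates and a rational $\varepsilon>0$, and which stops whenever $x\in\operatorname{ri}D$. Whenever it stops, $V(x)$ is finite and the algorithm returns an integer $N$ such that*
$$|T^{N'}0(x)-V(x)|<\varepsilon\quad\text{for all }N'\ge N .$$

**Proof:** Statement (i) follows from Proposition 2.

For (ii), define a *certificate of size $L\ge1$* for a sequence $y$ to be a formula (10) with the following properties. It is valid for $t\ge L$. All its exponents and numbers of terms are at most $L$. Finally, $\lambda>0$ and
$$|\mu_i|(1+1/L)^{\max(k_i-a,0)}\le\lambda\ \text{ for all }i,\qquad \sum_i|\gamma_i|L^{k_i}|\mu_i|^L\le\gamma L^a\lambda^L .$$
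The zero formula is allowed.

The first inequality makes $t^{k_i-a}(|\mu_i|/\lambda)^t$ nonincreasing for $t\ge L$. A certificate therefore proves that $y_t\ge0$ for all $t\ge L$. Conversely, a sequence which is visibly positive or eventually zero has certificates of all large sizes.

For a rational $\delta>0$, put $f_t=\delta^{t+1}$ in the logarithmic case, and $f_t=\delta t^{k_*}\lambda_*^t$ in the power case. Enumerate all $L$, all $\delta$, and all positive rationals $\underline c_0,\dots,\underline c_{L-1}$. For each choice, ask whether there is a solution with unit $1$ and $x_0=x$ such that:

* for $t<L$, all components are nonnegative and $c_t\ge\underline c_t$;
* each component, and also $c-f$, has a certificate of size $L$.

This question involves finitely many real unknowns. An identity between sequences of the form (10) holds for all $t\ge L$ as soon as it holds at a computable number of consecutive dates starting at $L$. The reason is that the difference satisfies a linear recurrence of bounded order. The question is thus a first-order sentence over the reals with algebraic coefficients, and it is decidable (Tarski, 1951).

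Each positive answer gives the computable lower bound
$$V(x)\ge\sum_{t<L}\beta^tu(\underline c_t)+\sum_{t\ge L}\beta^tu(f_t).\tag{14}$$

For a given certified path, $c-f$ is visibly positive when $\delta$ is small. Fix such a $\delta$, let $L$ be large, and take $\underline c_t$ close to $c_t$. The right side of (14) then approaches the utility of that path. So the supremum of the bounds (14) is at least $W(x)$.

In parallel, compute the upper bounds $T^N0(x)+\tau_N$ of Lemma 1. Stop on finding $N$ such that $\tau_N<\varepsilon$ and such that this upper bound exceeds some lower bound (14) by less than $\varepsilon$. Lemma 1(ii) shows that the answer is correct. Lemma 1(i) and Proposition 2 show that the algorithm stops when $x\in\operatorname{ri}D$.

Q.E.D.

**Remark 1** *The algorithm needs no description of $D$. We obtain no bound on its running time. The proof uses polyhedrality throughout, and we do not know whether part (ii) extends to convex semialgebraic technologies.*

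## 5 On the Value Function at the Boundary of its Domain

In this section $\beta<1$. We measure value by the equivalent constant consumption
$$c^*(x)=u^{-1}\big((1-\beta)V(x)\big),$$
with $c^*(x)=0$ when $V(x)=-\infty$.

A function $g$ on $[0,1]^d$ is *upper semicomputable* if an algorithm lists rational open boxes whose union meets $[0,1]^d\times\mathbb R$ exactly in $\{(a,r):g(a)<r\}$. For $d=0$, this means that the number $g$ is the limit of a computable decreasing sequence of rationals.

The next theorem has the same form as the characterization of entropies by Hochman and Meyerovitch (2010). Its proof combines duality with two classical devices. One is the simulation of machines by piecewise linear networks (Siegelmann and Sontag, 1995). The other is the encoding of computations in linear programs (Dobkin, Lipton and Reiss, 1979).

**Theorem 3** *Fix a rational $\beta\in(0,1)$ and $u$ as in (L3), with $\theta$ rational. Let $d\ge0$, and let $g:[0,1]^d\to\mathbb R_+$ be concave. The following are equivalent.*

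*(i) $g$ is upper semicomputable.*

*(ii) There are a rational model satisfying (L1)–(L3) with these $u$ and $\beta$, and a rational affine map $\iota:[0,1]^d\to\mathbb R^n_+$, such that $c^*\circ\iota=g$.*

*In (ii), one can take a von Neumann technology with free disposal, $\psi$ equal to consumption minus $1$, and $\iota$ strictly positive.*

**Proof:** Assume (ii). By Lemma 1 and the upper semicontinuity of $T^N0$, we have $V(x)<r$ if and only if $T^N0+\tau_N<r$, for some $N$, on some compact rational box which is a neighborhood of $x$ in $\mathbb R^n_+$. These boxes can be listed, which gives (i).

Now assume (i). Choose a rational $q\in(0,1)$, with $\beta q^\theta<1$ in the power case. The stream $(\kappa q^t)_t$ is equivalent to a constant stream $k_0\kappa$, where $k_0>0$ is computable. Take an integer $B$ with $g\le k_0B$, and put
$$H=\{(a,\kappa)\in[0,1]^d\times[0,B]:k_0\kappa\le g(a)\}.$$
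This set is compact and convex. By compactness, an algorithm can list all integer vectors $l$ such that $l\cdot(a,\kappa,1)>0$ on $H$. By separation, the inequalities $l\cdot(a,\kappa,1)\ge0$ define $H$.

*Step 1: a machine which tests these inequalities.* Consider a real register $\alpha$, initially $0$, and two kinds of orders.

* For $e\in\{-1,0,1\}^{d+2}$: replace $\alpha$ by $(\alpha+e\cdot(a,\kappa,1))/2$.
* Require $\alpha\ge0$, and reset $\alpha$ to $0$.

Without an order, $\alpha$ is unchanged. The register stays bounded. Feeding it the signed binary digits of $l$, least significant first, produces a positive multiple of $l\cdot(a,\kappa,1)$. Take a counter machine (Minsky, 1967) which issues the orders testing each $l$ in turn, and which issues no order at date $0$.

Represent the current instruction by indicator bits, and a counter value $k$ by $y=2^{-k}$. The test for zero is $(2y-1)^+$. The product of $y\in[0,1]$ with a bit $b$ is $(y+b-1)^+$. Include these intermediate quantities and the constant $1$ among the coordinates. The run of the machine is then the sequence in $[0,1]^p$ determined by
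$$\xi_t=(M_1\xi_t+M_0\xi_{t-1})^+\qquad(t\ge1),\tag{15}$$
where $\xi_0,M_0,M_1$ are rational and $M_1$ is strictly lower triangular.

*Step 2: linear constraints which force (15).* Choose a rational vector $w\gg0$ with $8|M_1|^\top w\le w$. Then choose a rational $\delta\in(0,1)$ with $8\delta|M_0|^\top w\le w$. For $t\ge1$, impose
$$\begin{aligned}
&0\le\xi_t\le1, && \eta_t:=\xi_t-M_1\xi_t-M_0\xi_{t-1}\ge0,\\
&0\le\pi_t\le2w, && \nu_t:=w+M_1^\top\pi_t+\delta M_0^\top\pi_{t+1}-\pi_t\ge0,\\
&0\le z_t\le\|w\|_1/(1-\delta),\quad && z_t=w\cdot\xi_t+\delta z_{t+1}.
\end{aligned}$$
Impose also $z_1=\pi_1\cdot M_0\xi_0$. This is linear, because $\xi_0$ is a fixed vector. Summation gives
$$\sum_{t\ge1}\delta^{t-1}(\pi_t\cdot\eta_t+\nu_t\cdot\xi_t)=z_1-\pi_1\cdot M_0\xi_0=0.\tag{16}$$
Since $\pi_t+\nu_t\ge w/2$, we get $\min(\xi_t^i,\eta_t^i)=0$ for all $t$ and $i$. This is (15).

Conversely, let $\xi$ be the true run. Require $\nu^i_t=0$ where $\eta^i_t=0$, and $\pi^i_t=0$ elsewhere. This is a fixed point equation for $\pi$. It defines a contraction of $\{0\le\pi_t\le2w\}$ for the norm $\sup_{t,i}|\pi^i_t|/w^i$.

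At its solution, $\nu_t\ge0$ and the left side of (16) vanishes. With $z_t=\sum_k\delta^kw\cdot\xi_{t+k}$, all the constraints are then satisfied.

*Step 3: a stationary polytope.* Use the state $\zeta=(a,\kappa,b,f,\xi,\pi,z,\alpha)$, confined to a rational box. Primes denote the next date.

Always impose $a'=a$ and $f'=0$. The initial state $\zeta_0(a)$ has $f=1$ and $\xi=\xi_0$, and its remaining coordinates other than $a$ are zero. Thus $f$ marks the first date.

* When $f=1$, require $b'=\kappa'\in[0,B]$, together with the constraint on $z_1$.
* When $f=0$, require $\kappa'=\kappa$ and $b'=qb$, together with the constraints on $\nu$ and $z$.
* At all dates, require $\eta'\ge0$ and $b'\le qb+Bf$. Require also that $\alpha$ obey the order indicated by the instruction bits.

The variables are bounded. So a constraint which is to apply only when a bit equals $1$ can be written linearly, by relaxing it by a large multiple of one minus that bit. We obtain a rational polytope $Z$ of pairs $(\zeta,\zeta')$.

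By Step 2, the instruction bits are those of the true run along any infinite $Z$-path from $\zeta_0(a)$. Hence such a path with $\kappa_1=\kappa$ exists if and only if $(a,\kappa)\in H$. Along it, $b_{t+1}=\kappa q^t$.

*Step 4: the economy.* By a rational affine change of coordinates, identify the box with a subset of $\{x\gg0:\|x\|_1=1\}$ in $\mathbb R^n$. Then $b$ and $f$ extend to linear forms. Let $\iota(a)=\zeta_0(a)$.

Each vertex $(\zeta,\zeta')$ of $Z$ defines an activity, with input $\zeta$, output $\zeta'$ and consumption $1+b(\zeta')$. Activities can be run at any nonnegative intensities, and disposal is free. This defines $\Gamma$. Let $\psi(x,y)$ be the largest attainable consumption, minus $1$. Assumptions (L1) and (L2) hold.

Take a path from $\iota(a)$ with $\psi>0$ at every date. Let $m_t$, $\tilde x_t$ and $\tilde y_t$ be the total intensity, input and output of an activity mix attaining $\psi(x_t,x_{t+1})$. Then
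$$\tilde x_{t+1}\le x_{t+1}\le\tilde y_t,\qquad \|\tilde x_t\|_1=\|\tilde y_t\|_1=m_t\le1 .$$
So $m_t$ is nonincreasing, and $\tilde y_t-\tilde x_{t+1}\to0$.

Since $f(\tilde y_t)=0$, we have
$$0\le b(\tilde y_t)\le qb(\tilde x_t)+Bf(\tilde x_t)=qb(\tilde y_{t-1})+o(1).$$
Hence $b(\tilde y_t)\to0$. But $m_t+b(\tilde y_t)>1$ at every date, so $m_t=1$ for all $t$.

Nothing is ever disposed of, and the path is a $Z$-path with net consumption $b_{t+1}=\kappa q^t$. Conversely, every $Z$-path is feasible and has this net consumption. Therefore
$$c^*(\iota(a))=k_0\max\{\kappa:(a,\kappa)\in H\}=g(a).$$

Q.E.D.

**Corollary 1** *For $u$ and $\beta$ as in Theorem 3, there are a rational model and a rational stock $x\gg0$ such that $V(x)$ is finite and uncomputable. No computable function $\varepsilon\mapsto N(\varepsilon)$ then satisfies $|T^{N(\varepsilon)}0(x)-V(x)|<\varepsilon$. This stock lies on the relative boundary of $D$.*

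**Proof:** Take $d=0$ and $g=2-\sum_{k\in\mathcal K}2^{-k-1}$, where $\mathcal K\subset\mathbb N$ is the halting set. The last statement follows from Theorem 2.

Q.E.D.

## 6 Examples and Applications

### 6.1 Example 1: linear technologies without subsistence

This case includes the multisector AK model.

**Proposition 3** *Assume (L1)–(L3), that $\psi\ge0$ on the graph of $\Gamma$, and that $D\ne\emptyset$. Then $\operatorname{ri}D$ is the set of all strictly positive stocks, so Theorem 2 applies to them.*

**Proof:** Let $\bar x\in D$ and $x\gg0$. For small $\eta>0$ we can write $x=\eta\bar x+(1-\eta)x'$ with $x'\ge0$. Mix a path of finite utility from $\bar x$, with net consumption $\bar c_t$, and any feasible path from $x'$. The mixture has net consumption at least $\eta\bar c_t$, so $x\in D$.

Q.E.D.

### 6.2 Example 2: a critical discount factor

Let $x=(k,l)$, and take
$$\Gamma(x)=[0,(k+l)/2]\times[0,l/2],\qquad \psi=k,\qquad \theta=-2,\qquad \beta=1/4 .$$
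For $x\gg0$,
$$V(x)=-\frac12\sum_{t\ge0}(k+tl)^{-2},\qquad T^N0(x)-V(x)\sim\frac1{2l^2N}.$$
Theorem 2 applies to this model. Yet no geometric error bound holds at any strictly positive stock.

### 6.3 Application: survival sets and controlled invariant sets

Let $Z\subset\mathbb R^n\times\mathbb R^n$ be a rational polytope. Its *survival set* $\mathcal S$ consists of the points $x_0$ from which some infinite path satisfies $(x_t,x_{t+1})\in Z$ for all $t$. For a linear control system with polytopic constraints on states and controls, $\mathcal S$ is the maximal controlled invariant set.

Outer approximations of $\mathcal S$ go back to Bertsekas (1972). Convergent inner approximations have been obtained under controllability, stabilizability or interiority conditions. See Gutman and Cwikel (1987) and Liu and Ozay (2022); the latter also allow disturbances. Without disturbances, no such condition is needed.

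**Proposition 4** *There is an algorithm which, given a rational polytope $Z$ and a rational $\varepsilon>0$, always stops. It either reports correctly that $\mathcal S$ is empty, or returns a polytope with algebraic vertices, contained in $\mathcal S$ and within Hausdorff distance $\varepsilon$ of it.*

**Proof:** After a translation, the states are nonnegative. The sets $\mathcal S_N$ of points from which $N$ steps are possible are computable polytopes. They decrease to $\mathcal S$. By compactness, either one of them is empty or they converge to $\mathcal S$ in Hausdorff distance.

Add slack variables and a unit as in section 4. For each rational open box and each $L$, decide whether a nonnegative solution with unit $1$ and with certificates of size $L$ starts in this box. If so, compute an algebraic initial point of such a solution.

By Theorem 1, these points are dense in the convex set $\mathcal S$. Stop when some $\mathcal S_N$ is empty, or lies within $\varepsilon$ of the convex hull of the points found so far.

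Q.E.D.

The complex exponentials in (10) cannot be avoided. Let $x_{t+1}$ be obtained from $x_t\in[-1,1]^2$ by a rotation with cosine $3/5$. The survival set is the unit disc. No path from a nonzero point converges or becomes periodic.
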